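# UNDETECTABLE GEODESIC TREATMENT EFFECTS IN RANDOMIZED EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for the Geodesic Orthogonal learner require the outcome regressions in each treatment arm to be smooth. For Euclidean outcomes in a randomized experiment, smoothness of the effect alone is enough. We determine what is lost on a curved manifold when the arm-specific smoothness bounds are dropped. For a continuous covariate and outcomes in a regular ball of radius $\rho$, we characterize the alternatives against which no test of zero conditional effect has power above its size, at any sample size. We then prove three quantitative results. (i) As $\rho\to0$, the largest undetectable effect is $\frac{2}{9\sqrt3}\kappa\rho^3+O(\rho^4)$, where $\kappa$ is an explicit curvature constant. (ii) On Hadamard manifolds, an undetectable effect is at most the average of the two arms' mean absolute deviations. This is sharp for $2\times2$ positive-definite matrices as $\rho\to\infty$. (iii) On small balls in spheres, hyperbolic spaces and affine-invariant matrix spaces, no fixed stratum size separates a zero effect from every nonzero constant effect. With $k$ equally likely strata, a constant effect is estimable there at a polynomial rate if and only if $k=O(n/\log n)$.

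## 1 INTRODUCTION

Randomization ordinarily frees a treatment comparison from any model for the baseline outcome. A constant Euclidean effect is estimated at rate $n^{-1/2}$ by a difference of means. A smooth conditional effect is estimated at its own smoothness rate, however irregular the baseline is (Kennedy, 2023).

For outcomes on a Riemannian manifold, Anonymous (2026) studies the *conditional geodesic treatment effect*

$$\tau(x)=\mathrm{Log}_{\mu_0(x)}\mu_1(x),\tag{1}$$

where $\mu_a(x)$ is the Fréchet mean of $Y(a)$ given $X=x$. That paper proves convergence rates and pointwise coverage for its Geodesic Orthogonal learner (GO-learner). Its Assumption 3 places Hölder bounds on each arm's conditional score and Hessian, and on a linearized contrast. These bounds are used even when the propensity is known. Its Proposition 8 indicates why smoothness of $\tau$ is not enough for that analysis, but does not exclude a better method. We ask:

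> *How much can randomization reveal about a geodesic effect when only the effect is restricted?*

On a curved manifold a positive error remains, even if the effect is constant and the sample is arbitrarily large. The cause is that Fréchet means are not collapsible: two arms can have the same mean in every subgroup and different means overall.

We make three **contributions**.

1. We characterize the undetectable alternatives and find the sharp leading constant of the largest one on every manifold, in the small-ball limit (Theorems 1 and 3).
2. On Hadamard manifolds we prove a bound valid at all scales, with an optimal constant. An effect almost as large as the outcome's mean absolute deviation can be undetectable (Theorem 4).
3. For small balls in analytic manifolds containing a totally geodesic surface of constant nonzero curvature, we show that $J$ units per stratum reduce the ambiguity to $\rho^{\Theta(J)}$ but never remove it. This gives the thresholds for estimation with many strata (Theorems 5 and 6).

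## 2 RELATED WORK

**Geodesic effects and manifold lower bounds.** Kurisu et al. (2024) define population-level geodesic effects. Anonymous (2026) and Zhou (2026) estimate conditional effects, with remainders of second order in the nuisance errors. Cai et al. (2026) test hypotheses about conditional Fréchet means using fitted regressions. Im & Kurisu (2026) obtain the classical minimax rates for local Fréchet regression, and Chang & Hu (2026) show that curvature can change minimax constants. Das & Snasel (2026) study an error floor caused by holonomy. The mechanism here is different: all means in the examples for Theorems 4–6 lie on one geodesic.

**Iterated Fréchet means.** Failure of the tower property is well known (Sturm, 2002; McCormack & Hoff, 2022). Its cubic order at small scales is expected from work on convex barycenters (Émery & Mokobodzki, 1991; Arnaudon, 1995) and from curvature expansions (Pennec, 2019). To our knowledge, the extremal constants below are new. The odds ratio is also noncollapsible (Greenland et al., 1999), but under randomization its conditional null implies its marginal null.

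**Untestability and many strata.** Theorem 1 applies the mixture method of Kraft (1955), with random cells in the spirit of Robins & Ritov (1997). Shah & Peters (2020) prove that conditional independence is untestable against every continuous alternative. Here only some alternatives are lost, and the task is to measure them. Small strata create an incidental parameter problem (Neyman & Scott, 1948). Nonidentification and exponentially shrinking identified sets occur in nonlinear panel models (Chamberlain, 2010; Chernozhukov et al., 2013). For binary outcomes, Zeng et al. (2024) estimate a constant effect consistently with $k=o(n^2)$ strata, even with unknown propensities. We use moment matching (Lepski et al., 1999; Wu & Yang, 2016) and higher-order U-statistics (Robins et al., 2008). The new step is to match moments while keeping the effect exactly constant under both hypotheses.

## 3 PROBLEM SETUP

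Let $\mathcal M$ be a complete, smooth, finite-dimensional Riemannian manifold with distance $d$ and parallel transport $\mathsf P$. Let $K$ be the closed ball of radius $\rho$ about a point $o$.

**Assumption 1 (Randomization).** We observe $n$ independent copies of $(X,A,Y)$, with $Y=Y(A)\in K$. The treatment $A$ is Bernoulli$(1/2)$ and independent of $(X,Y(0),Y(1))$. The covariate is uniform on $[0,1]^p$ in Section 4 and on $\{1,\dots,k\}$ in Section 5.2.

**Assumption 2 (Regular ball).** The ball $K$ is geodesically convex, and $d^2$ is smooth near $K\times K$. For $y\in K$, the Hessian of $d^2(\cdot,y)$ is positive definite on $K$. Every law $Q$ on $K$ has a unique Fréchet mean $\beta(Q)$, and $\beta(Q)\in K$.

Assumption 2 holds for all small $\rho$, and for every $\rho$ on a Hadamard manifold (Afsari, 2011). It makes $\beta(Q)$ the only zero in $K$ of $m\mapsto\int\mathrm{Log}_m y\,dQ(y)$. Hence $\beta$ is weakly continuous, and the laws with a given mean form a convex set.

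For a *pair* of laws $\mathbf Q=(Q_0,Q_1)$ on $K$, put $\mathrm{gap}(\mathbf Q)=d(\beta(Q_0),\beta(Q_1))$. Define the null pairs and their mixtures by

$$\mathcal N=\{\mathbf Q:\mathrm{gap}(\mathbf Q)=0\},\qquad \mathcal C=\Big\{\int\boldsymbol\nu\,\Pi(d\boldsymbol\nu):\Pi\text{ a probability on }\mathcal N\Big\}.$$

Both sets are weakly compact.

A *model* $P$ is specified by the measurable map $x\mapsto\mathbf Q^x$ giving the two conditional outcome laws. Thus $\|\tau(x)\|=\mathrm{gap}(\mathbf Q^x)$. Let $\mathcal P_0$ contain the models with $\tau=0$ almost everywhere. Call a model *smooth* if its outcome laws are mixtures of finitely many fixed laws, with weights that are $C^\infty$ in $x$.

A model $P$ is *undetectable* if, for every $n$ and every $[0,1]$-valued test $\varphi$ based on $n$ observations,

$$\mathbb E_P\varphi\le\sup_{P'\in\mathcal P_0}\mathbb E_{P'}\varphi.\tag{2}$$

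## 4 THE DETECTION FLOOR

### 4.1 Which alternatives can be detected

**Theorem 1 (Characterization).** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\mathbf Q^x\in\mathcal C$ for almost every $x$, then $P$ is undetectable. If $\mathbf Q^x$ is the same finite mixture of null pairs for every $x$, the supremum in (2) can be restricted to smooth null models.*

*(b) For each $\alpha\in(0,1)$, a single sequence of tests has level $\alpha$ over $\mathcal P_0$ for every $n$, and power tending to one against every model with $\mathbb P(\mathbf Q^X\notin\mathcal C)>0$.*

The largest undetectable effect is therefore

$$\Delta(\rho)=\max_{\mathbf Q\in\mathcal C}\mathrm{gap}(\mathbf Q).$$

It is attained by a model whose outcome laws do not depend on $x$. The same quantity bounds the loss used for GO-learner.

**Corollary 2 (Estimating a constant effect).** *Under Assumptions 1 and 2, let $\mathcal S$ contain the smooth models that either are null or do not depend on $x$. For every $n$, every $x_0$, and every estimator $\widehat\tau\in T_{\widehat\mu_0}\mathcal M$ with $\widehat\mu_0\in K$,*

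$$\sup_{P\in\mathcal S}\mathbb E_P\big\|\mathsf P_{\widehat\mu_0\to\mu_0(x_0)}\widehat\tau-\tau(x_0)\big\|\ge\Delta(\rho)/2.$$

Appendix A proves both results. Every effect in $\mathcal S$ is constant. So, when $\Delta(\rho)>0$, no smoothness condition on $\tau$ alone permits uniformly consistent estimation. This does not contradict Anonymous (2026), because the null models in $\mathcal S$ have no common Hölder radius.

### 4.2 The sharp constant on small balls

For $v\in T_o\mathcal M$, let $R_v=R(\cdot,v)v$ be the Jacobi operator. The sign is chosen so that $\langle R_vw,w\rangle$ is the sectional curvature for orthonormal $v,w$. Define

$$\kappa_o=\max_{\|w\|=1}\{\lambda_{\max}(R_w)-\lambda_{\min}(R_w)\}.$$

Since $R_ww=0$, this constant vanishes only if the curvature tensor vanishes at $o$. If the sectional curvatures at $o$ do not take both signs, $\kappa_o$ is their largest absolute value. It equals $1$ on the unit sphere and $1/2$ for $2\times2$ positive-definite matrices with the affine-invariant metric.

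**Theorem 3 (Small-ball floor).** *For every $(\mathcal M,o)$, as $\rho\to0$,*

$$\Delta(\rho)=\frac{2}{9\sqrt3}\,\kappa_o\,\rho^3+O(\rho^4).$$

*An equal mixture of two null pairs of two-point laws attains this value up to $O(\rho^4)$.*

The proof is in Appendix B.1.

### 4.3 The sharp constant at all scales

The floor need not be small relative to the noise. Write $\sigma(Q)=\int d(\beta(Q),y)\,dQ(y)$ for the mean absolute deviation.

**Theorem 4 (Hadamard floor).** *On a Hadamard manifold, for every $\rho$ and every $\mathbf Q\in\mathcal C$,*

$$\mathrm{gap}(\mathbf Q)\le\tfrac12\{\sigma(Q_0)+\sigma(Q_1)\}.\tag{3}$$

*Suppose $\mathcal M$ contains a complete totally geodesic plane of constant negative curvature. Then, as $\rho\to\infty$, there are equal mixtures of two null pairs for which the ratio of the two sides tends to one.*

Appendix B.2 gives the proof. The sharpness statement covers affine-invariant $2\times2$ matrices, the outcome space used in the GO-learner experiments. In the other direction, the test of Theorem 1 eventually detects any effect that violates (3) on a set of covariates of positive probability.

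## 5 REPLICATION WITHIN STRATA

The proof of Theorem 1 hides the subgroups by making them too small to be sampled twice. We now allow several units to share exactly the same conditional laws.

**Assumption 3 (Analytic curved geometry).** The metric is real analytic near $o$. A neighborhood of $o$ contains a totally geodesic surface through $o$ of constant nonzero curvature.

This holds for spheres and hyperbolic spaces of dimension at least two, complex projective spaces, and affine-invariant positive-definite matrices of size at least two. In this section the positive constants $c,C,\rho_0$ depend only on $(\mathcal M,o)$.

As in Zhou (2026), we compare effects after aligning them at a reference point:

$$\theta(\mathbf Q)=\mathsf P_{\beta(Q_0)\to o}\,\mathrm{Log}_{\beta(Q_0)}\beta(Q_1)\in T_o\mathcal M.$$

### 5.1 No fixed stratum size identifies a constant effect

Suppose each stratum independently draws its pair from a law $\Pi$. Call $\Pi$ and $\Pi'$ *$J$-equivalent* if

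$$\int Q_0^{\otimes j}\otimes Q_1^{\otimes(J-j)}\,d\Pi=\int Q_0^{\otimes j}\otimes Q_1^{\otimes(J-j)}\,d\Pi',\qquad j=0,\dots,J.$$

They then generate identically distributed data in any experiment with at most $J$ units per stratum, whatever the treatment allocation and the number of strata.

**Theorem 5 (Nonidentification).** *Under Assumption 3, the following hold for all $\rho\le\rho_0$ and $J\ge1$.*

*(a) There are finitely supported $J$-equivalent laws $\Pi_0,\Pi_1$ and a vector $\theta_*$ with $\|\theta_*\|\ge\rho^{CJ}$, such that $\theta=0$ almost surely under $\Pi_0$ and $\theta=\theta_*$ almost surely under $\Pi_1$. All the conditional means lie on one geodesic through $o$.*

*(b) Any two $J$-equivalent laws satisfy $\|\int\theta\,d\Pi-\int\theta\,d\Pi'\|\le(C\rho)^{J+1}$.*

Appendices C and D prove the two parts. In particular, infinitely many perfectly matched pairs cannot always distinguish no effect in any pair from the same nonzero effect in every pair.

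### 5.2 Minimax risk with many strata

Let $X$ be uniform on $\{1,\dots,k\}$, and put $\bar\theta(P)=k^{-1}\sum_x\theta(\mathbf Q^x)$. Let $\mathfrak R_{n,k}=\inf_{\widehat\theta}\sup_P\mathbb E_P\|\widehat\theta-\bar\theta(P)\|$, where the supremum is over all models. Let $\mathfrak R^{\rm const}_{n,k}$ be the same risk over models in which $\theta(\mathbf Q^x)$ does not depend on $x$. Set

$$L=\frac{\log n}{\log(e+k n^{-1}\log n)}.$$

**Theorem 6 (Many strata).** *Under Assumptions 1 and 3, for all $\rho\le\rho_0$, $n\ge3$ and $k\ge1$,*

$$c\{\rho n^{-1/2}+\rho^{C(1+L)}\}\le\mathfrak R^{\rm const}_{n,k}\le\mathfrak R_{n,k}\le C\{\rho n^{-1/2}+\rho^{(1+L)/4}\}.$$

The proof is in Appendix D. For fixed small $\rho$, both risks behave as follows.

- They have order $n^{-1/2}$ when $k\le n/\log n$.
- They decay polynomially if and only if $k=O(n/\log n)$.
- They equal $n^{-\Theta(1/\log\log n)}$ when $k=n$.
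- They tend to zero if and only if $k\le n^{1+o(1)}$.

For Euclidean outcomes, inverse probability weighting attains $n^{-1/2}$ for every $k$.

## 6 CONCLUSION

On a curved outcome space, the guarantees for GO-learner cannot be extended uniformly to models that restrict only the effect. This holds for every estimator and under randomization. The largest undetectable effect has a sharp constant on small balls and a sharp universal bound in nonpositive curvature. Under Assumption 3, replication shrinks the ambiguity geometrically without eliminating it.

**Limitations and future work.** The constants in the exponents of Theorems 5 and 6 do not match, although the stated thresholds in $k$ do. Those theorems also require a small ball and Assumption 3. All our bounds are worst-case statements, and we do not compute the floor for a particular noise distribution.

## A CHARACTERIZATION OF UNDETECTABLE MODELS

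*Proof of Theorem 1.* **Step 1: hiding a mixture.** The mixing map from probabilities on $\mathcal N$ onto $\mathcal C$ is a continuous surjection between compact metric spaces. It therefore has a Borel right inverse, so we can choose a mixing law $\Pi_x$ for $\mathbf Q^x$ measurably. By the kernel representation lemma (Kallenberg, 2002), there is a measurable $\boldsymbol\nu(x,u)\in\mathcal N$ such that $\boldsymbol\nu(x,U)\sim\Pi_x$ for uniform $U$.

Cut the cube into $k$ equal slabs along its first coordinate, and draw independent uniforms $U_1,\dots,U_k$. On slab $j$, use the pair $\boldsymbol\nu(x,U_j)$. Every realization is a null model.

Condition on the covariates and treatments, whose law is the same in all models. If the $X_i$ lie in distinct slabs, averaging over the $U_j$ makes the $Y_i$ independent with laws $Q^{X_i}_{A_i}$. The averaged null law is thus within total variation $n^2/(2k)$ of $P^{\otimes n}$. Letting $k\to\infty$ proves (2).

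**Step 2: smooth null models.** For a fixed finite mixture, take $\boldsymbol\nu(x,u)$ finitely valued and independent of $x$. Any null pairs $(Q_0,Q_1)$ and $(Q_0',Q_1')$ are joined within $\mathcal N$ by the polygonal path through $(Q_0,Q_0)$ and $(Q_0',Q_0')$. Traverse this path in a thin layer around each slab boundary, with all derivatives vanishing at its vertices. This gives a smooth null model. Layers of total volume $\eta$ change the law of the data by at most $n\eta$ in total variation. Let $\eta\to0$.

**Step 3: the test.** Let $f_1,f_2,\dots$ be dense in the unit ball of $C(K)$, and put $\iota(Q)=(2^{-i}\int f_i\,dQ)_{i\ge1}\in\ell^2$. Then $\|\iota(Q)\|\le1$, and $\iota$ metrizes weak convergence. Define

$$D(\mathbf Q)=\min_{\mathbf Q'\in\mathcal C}\sum_{a=0}^1\|\iota(Q_a)-\iota(Q_a')\|.$$

Enumerate the dyadic subcubes by $j\ge1$. Let $\mathbf Q_j$ be the average of $\mathbf Q^x$ on cube $j$. Let $\widehat{\mathbf Q}_j$ be the empirical pair there, with arm counts $n_{a,j}$. Reject if, for some $j$ with both counts positive,

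$$D(\widehat{\mathbf Q}_j)>\sum_{a=0}^1\{2^{j+1}/(\alpha n_{a,j})\}^{1/2}.$$

Given $n_{a,j}>0$, the mean of $\|\iota(\widehat Q_{a,j})-\iota(Q_{a,j})\|^2$ is at most $1/n_{a,j}$. Under a null model every $\mathbf Q_j$ lies in $\mathcal C$. Markov's inequality then bounds the size by $\sum_j2\alpha2^{-j-1}=\alpha$.

By martingale convergence, the averages over dyadic cubes shrinking to $x$ converge weakly to $\mathbf Q^x$ for almost every $x$. If $\mathbb P(\mathbf Q^X\notin\mathcal C)>0$, some cube therefore has $D(\mathbf Q_j)>0$. Its statistic converges to this positive value while its threshold tends to zero. □

*Proof of Corollary 2.* Let $r$ be the worst-case risk. Take a finite mixture of null pairs with gap $b>0$, and let $P$ use this pair for every $x$. Put $\varphi=\min(\|\widehat\tau\|/b,1)$. Transport is an isometry, so $\mathbb E\varphi\le r/b$ under every smooth null, and $\mathbb E_P\varphi\ge1-r/b$. Theorem 1(a) gives $r\ge b/2$. Finite mixtures are dense in $\mathcal C$ and the gap is continuous, which proves the claim. □

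## B SHARP CONSTANTS

### B.1 Small balls

**Lemma 7.** *If $U$ takes values in a Euclidean unit ball, then*

$$\mathbb E\{\|U-\mathbb EU\|(1-\|U\|^2)\}\le\frac{2}{3\sqrt3}.$$

*Proof.* Put $u=\mathbb EU$, $r=\|U-u\|$, $t=\langle U-u,u\rangle$ and $r_0=1/\sqrt3$. Then $\mathbb Et=0$ and $|t|\le r\|u\|$. Hence

$$\begin{aligned}r(1-\|U\|^2)+2r_0t&=r(1-r^2-\|u\|^2)+2t(r_0-r)\\&\le r\{1-r^2-\|u\|^2+2\|u\||r-r_0|\}\\&\le r\{1-r^2+(r-r_0)^2\}=r(4/3-2r_0r)\le\frac{2}{3\sqrt3}.\end{aligned}$$

Take expectations. □

*Proof of Theorem 3.* Use normal coordinates at $o$, with their Euclidean norm. All remainders are uniform over laws on $K$.

**Step 1: the mean of a mixture.** The Taylor expansion of squared distance in these coordinates is (see Pennec, 2019)

$$d^2(m,y)=\|m-y\|^2-\tfrac13\langle R_ym,m\rangle+O\{(\|m\|+\|y\|)^5\}.$$

Since $d^2$ is smooth, the coordinate gradient of $d^2/2$ in $m$ is $m-y-\frac13R_ym+O(\rho^4)$ on $K\times K$.

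Let $\mathcal R$ be the linear map on symmetric matrices with $\mathcal R(vv^\top)=R_v$. If $Q$ has coordinate mean $u$ and covariance $\Sigma$, the mean equation first gives $\beta(Q)=u+O(\rho^3)$. Since $R_uu=0$, it then gives

$$\beta(Q)=u+\tfrac13\mathcal R(\Sigma)u+O(\rho^4).\tag{4}$$

Let $\mathbf Q$ be the average of a random null pair. Write $m$ for that pair's common Fréchet mean, $u_a$ and $\Sigma_a$ for its coordinate means and covariances, and $\bar m=\mathbb Em$. By (4),

$$u_a=m-\tfrac13\mathcal R(\Sigma_a)m+O(\rho^4).$$

The mixed law $Q_a$ has coordinate mean $\mathbb Eu_a$ and covariance $\mathbb E\Sigma_a+\mathrm{Cov}(m)+O(\rho^4)$. Apply (4) to it and subtract the two arms. The terms containing $\mathrm{Cov}(m)$ cancel, leaving

$$\beta(Q_1)-\beta(Q_0)=\tfrac13\mathbb E\{\mathcal R(\Sigma_0-\Sigma_1)(m-\bar m)\}+O(\rho^4).\tag{5}$$

Coordinate and Riemannian distances on $K$ agree up to a factor $1+O(\rho^2)$.

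**Step 2: upper bound.** We have $\operatorname{tr}\Sigma_a\le\rho^2-\|u_a\|^2\le T$, where $T=\rho^2-\|m\|^2+C\rho^4$. For a unit vector $w$, curvature symmetry and $\lambda_{\min}(R_w)\le0\le\lambda_{\max}(R_w)$ give

$$\langle\mathcal R(\Sigma_a)w,w\rangle=\operatorname{tr}(R_w\Sigma_a)\in[T\lambda_{\min}(R_w),\,T\lambda_{\max}(R_w)].$$

The symmetric operator $\mathcal R(\Sigma_0-\Sigma_1)$ therefore has norm at most $\kappa_oT$. Substitute this in (5) and apply Lemma 7 to $m/\rho$.

**Step 3: lower bound.** Let $\|m\|=\rho/\sqrt3$ and let $v$ be a unit vector. The roots $t_-<0<t_+$ of $\|m+tv\|=\rho$ satisfy $|t_-t_+|=2\rho^2/3$. The centered variable $Z$ supported on these roots thus has variance $2\rho^2/3$.

Let $V(m,v)$ be the law of $\mathrm{Exp}_m\{(1-\rho)Zv\}$. The Christoffel symbols are $O(\rho)$, so this point equals $m+(1-\rho)Zv+O(\rho^3)$. Its norm is at most

$$\rho\|m\|+(1-\rho)\rho+O(\rho^3)=\rho-(1-3^{-1/2})\rho^2+O(\rho^3).$$

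For small $\rho$, the law is therefore supported in $K$. Its Fréchet mean is exactly $m$, and its covariance is $\frac23\rho^2vv^\top+O(\rho^3)$.

Choose $w$ attaining $\kappa_o$. Let $v_0,v_1$ be unit eigenvectors for the largest and smallest eigenvalues of $R_w$. With $m=\rho w/\sqrt3$, mix equally the null pairs

$$\big(V(m,v_0),V(m,v_1)\big)\quad\text{and}\quad\big(V(-m,v_1),V(-m,v_0)\big).$$

The component of (5) along $w$ is $\frac13\cdot\frac23\rho^2\cdot\frac{\rho}{\sqrt3}\,\kappa_o+O(\rho^4)$, as required. □

### B.2 Hadamard manifolds

Let $\gamma$ be a unit-speed geodesic in a totally geodesic surface of constant curvature. Let $S_{t,v}$ be uniform on the two points at distance $v$ from $\gamma(t)$ along the perpendicular geodesic in that surface.

We use the following **symmetry fact**. For a mixture of such laws and laws supported on $\gamma$, the mean logarithm at any point of $\gamma$ is tangent to $\gamma$. A critical point of the Fréchet function along $\gamma$ in $K$ is therefore the Fréchet mean.

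*Proof of Theorem 4.* **Step 1: an approximate tower property.** Fix a point $b$. For a law $\nu$, put $g_\nu=\int\mathrm{Log}_by\,d\nu(y)$ and $u_\nu=\mathrm{Log}_b\beta(\nu)$. The function

$$f(t)=\tfrac12\int d^2(\mathrm{Exp}_b(tu_\nu),y)\,d\nu(y)$$

satisfies $f'(0)=-\langle g_\nu,u_\nu\rangle$ and $f'(1)=0$. Nonpositive curvature gives $f''\ge\|u_\nu\|^2$. Thus $\langle g_\nu,u_\nu\rangle\ge\|u_\nu\|^2$, or equivalently

$$\|u_\nu-g_\nu/2\|\le\|g_\nu\|/2.\tag{6}$$

Now let $\nu$ be random with average $Q$, and take $b=\beta(Q)$. Then $\mathbb Eg_\nu=0$ and $\mathbb E\|g_\nu\|\le\sigma(Q)$. Averaging (6) gives $\|\mathbb Eu_\nu\|\le\sigma(Q)/2$.

Let $\pi$ be the law of $\beta(\nu)$. Then $g_\pi=\mathbb Eu_\nu$, and (6) applied to $\pi$ yields

$$d(\beta(Q),\beta(\pi))=\|u_\pi\|\le\|g_\pi\|\le\sigma(Q)/2.$$

In a mixture of null pairs, both arms have the same $\pi$. The triangle inequality proves (3).

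**Step 2: sharpness.** Rescale the plane to curvature $-1$. Mix equally the null pairs $(S_{0,D},\delta_{\gamma(0)})$ and $(\delta_{\gamma(D)},S_{D,D})$. They are supported in $K$ once $\rho$ is large enough.

By symmetry, $\beta(Q_0)=\gamma(s)$ for some $s$. An atom $y$ of $S_{0,D}$ satisfies $\cosh d(\gamma(s),y)=\cosh s\cosh D$, so $d(\gamma(s),y)\ge|s|+D-\log4$. For $D>\log4$, comparison of the Fréchet function at $s$ and at $0$ gives

$$(|s|+D-\log4)^2+(D-|s|)^2\le2D^2.$$

Hence $s^2\le(|s|+D)\log4$, so $s=O(\sqrt D)$. Likewise $\beta(Q_1)=\gamma(D-s)$.

Every atom of $Q_0$ is at distance $D$ from $\gamma(0)$, and every atom of $Q_1$ is at distance $D$ from $\gamma(D)$. The gap and both deviations therefore equal $D+O(\sqrt D)$. Let $D\to\infty$. □

## C MATCHING MOMENTS WITH A CONSTANT EFFECT

Rescale the surface in Assumption 3 to curvature $\pm1$. For small $\rho$, this changes only the constants. Let $(\mathrm{cs},\mathrm{sn})$ be $(\cos,\sin)$ in positive curvature and $(\cosh,\sinh)$ in negative curvature. Take $\gamma(0)=o$ and write $S_v=S_{0,v}$.

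The *score* of a law at $s$ is the derivative of $\frac12\int d^2(\gamma(s),y)\,dQ(y)$. For an atom $y$ of $S_v$, we have $\mathrm{cs}\,d(\gamma(s),y)=\mathrm{cs}(s)\,\mathrm{cs}(v)$. Hence the score of $S_v$ is

$$\psi_v(s)=\mathrm{sn}(s)\,\mathrm{cs}(v)\,G\{\mathrm{cs}(s)\,\mathrm{cs}(v)\},\qquad G(z)=\int_0^\infty\frac{dr}{z+\cosh r}.\tag{7}$$

Here we used the elementary integral $G(\mathrm{cs}\,t)=t/\mathrm{sn}\,t$. Note that $\psi_v(0)=0$. For small $\rho$, the Hessian of $d^2/2$ is close to the identity, so $0<\psi_v'(s)\le2$ whenever $v,|s|\le\rho$.

### C.1 An interpolation lemma

In a flat plane, $\psi_v(s)=s$ for every $v$. With nonzero curvature, these scores can interpolate arbitrary values at exponential cost.

**Lemma 8 (Score interpolation).** *There is a constant $C_1\ge1$ such that, for all small $\rho$ and all $N\ge2$, there exist $v_1,\dots,v_N\in(0,\rho]$, points $0<s_1<\dots<s_N\le\rho/4$, and real numbers $c_{ij}$ with*

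$$\sum_jc_{ij}\psi_{v_j}(s_l)=\mathbf 1(i=l),\qquad\sum_j|c_{ij}|\le\rho^{-C_1N}.$$

*Proof.* **Step 1: a Fourier transform with positive real part.** Put $g(t)=e^{t/2}G(e^t)$. For $0<\operatorname{Re}a<1$ and $b>0$,

$$\int_0^\infty\frac{z^{a-1}}{z+b}\,dz=\frac{\pi b^{a-1}}{\sin\pi a}.$$

Apply this with $a=1/2-\mathrm i\xi$, and then substitute $w=\cosh^{-2}r$. Fubini's theorem gives

$$\begin{aligned}\widehat g(\xi):=\int g(t)e^{-\mathrm i\xi t}dt&=\frac{\pi}{\cosh\pi\xi}\int_0^\infty(\cosh r)^{-1/2-\mathrm i\xi}dr\\&=\frac{\pi}{2\cosh\pi\xi}\int_0^1\frac{w^{-3/4+\mathrm i\xi/2}}{\sqrt{1-w}}\,dw=\frac{\pi}{2\cosh\pi\xi}\sum_{j\ge0}\frac{\binom{2j}{j}4^{-j}}{j+1/4+\mathrm i\xi/2}.\end{aligned}$$

Both $g$ and $\widehat g$ are integrable. Every summand has positive real part. Keeping only $j=0$ gives

$$\operatorname{Re}\widehat g(\xi)\ge\frac{2\pi}{(1+4\xi^2)\cosh\pi\xi}\ge2\pi e^{-6|\xi|}.\tag{8}$$

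**Step 2: a lower bound on a reflected interval.** This step follows the Fourier method for interpolation matrices (Narcowich & Ward, 1991). Put $\ell=\rho^2/100$. Let $I=[\ell,2\ell]$ in negative curvature and $I=[-2\ell,-\ell]$ in positive curvature. For small $\rho$, the map $\log\mathrm{cs}$ sends a subinterval of $[\rho/10,\rho/4]$ bijectively onto $I$.

Set $\eta=\ell/N$ and $t_j=\min I+j\eta$, and define $v_j>0$ by $\log\mathrm{cs}(v_j)=t_j$. For $b\in\mathbb R^N$ with $\|b\|_1=1$, put

$$F(t)=\sum_jb_jg(t+t_j),\qquad q(z)=\sum_jb_jz^{j-1}.$$

Fourier inversion and (8) give

$$\max_{-I}|F|\ge\sum_ib_iF(-t_i)=\frac1{2\pi}\int\operatorname{Re}\widehat g(\xi)\,|q(e^{\mathrm i\eta\xi})|^2d\xi\ge e^{-6N}\int_0^N|q(e^{\mathrm i\eta\xi})|^2d\xi.$$

For $\xi\in[0,1]$, interpolate $q$ at $z_l=e^{\mathrm i\eta(\xi+l)}$, $0\le l<N$. These nodes satisfy $|z_l-z_{l'}|\ge\eta|l-l'|/2$. The coefficients of the $l$th Lagrange polynomial therefore have absolute sum at most

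$$\frac{2^{N-1}}{(\eta/2)^{N-1}\,l!\,(N-1-l)!}\le\frac{(8/\eta)^{N-1}}{(N-1)!}\le(8e/\ell)^N.$$

Thus $1\le(8e/\ell)^N\sum_l|q(z_l)|$. Integrate over $\xi\in[0,1]$ and apply Cauchy–Schwarz. For small $\rho$, uniformly in $N$,

$$\max_{-I}|F|\ge e^{-6N}N^{-1}(\ell/8e)^{2N}\ge\rho^{5N}.\tag{9}$$

**Step 3: transfer to $I$.** The two-constants theorem (Ransford, 1995) concerns a function $f$ that is holomorphic on a bounded domain and continuous on its closure. If $|f|\le1$ throughout and $|f|\le\epsilon$ on a closed boundary set $E$, then $|f(t)|\le\epsilon^{\omega(t)}$, where $\omega(t)$ is the harmonic measure of $E$ at $t$.

The function $G$ is holomorphic and bounded by $\pi/2$ on $\operatorname{Re}z>0$. Hence $F$ is holomorphic with $|F|\le2$ near the disc $|t|\le4\ell$. Apply the theorem to $F/2$ on $\{|t|<4\ell\}\setminus I$, with $E=I$. The harmonic measure of this slit has a positive minimum $\omega$ on $-I$. By scaling and reflection, $\omega$ is an absolute constant. With (9), we obtain

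$$\max_I|F|\ge2(\rho^{5N}/2)^{1/\omega}\ge\rho^{6N/\omega}.\tag{10}$$

**Step 4: choice of nodes.** By (10), the functions $g(\cdot+t_j)$ are linearly independent on $I$. Choose $x_1,\dots,x_N\in I$ to maximize $|\det[g(x_i+t_j)]|$. Cramer's rule gives functions $F_i$ in their span with $F_i(x_l)=\mathbf 1(i=l)$ and $\max_I|F_i|\le1$. By (10), the coefficients of each $F_i$ have absolute sum at most $\rho^{-6N/\omega}$.

Define $s_i>0$ by $\log\mathrm{cs}(s_i)=x_i$, and relabel in increasing order. By (7),

$$\psi_{v_j}(s_i)=\mathrm{sn}(s_i)\,\mathrm{cs}(s_i)^{-1/2}\,\mathrm{cs}(v_j)^{1/2}\,g(x_i+t_j).$$

Since $s_i\ge\rho/10$, removing these row and column factors multiplies the coefficient bound by at most $C/\rho$. □

### C.2 The two mixtures

*Proof of Theorem 5(a).* Apply Lemma 8 with $N=J+2$. Put $\Lambda=\rho^{-C_1N}$ and $\varepsilon=1/(3N^2\Lambda)$, so that $\rho^{CJ}\le\varepsilon\le\rho/4$. Let $\varepsilon_i=\varepsilon$ for even $i$ and $\varepsilon_i=0$ for odd $i$. Define

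$$\phi(s)=s+\frac1N\sum_j\psi_{v_j}(s),\qquad z_i=\phi(s_i-\varepsilon_i),\qquad a_j=\frac1N+\sum_i\{z_i-\phi(s_i)\}c_{ij}.$$

Since $\phi(0)=0$ and $1\le\phi'\le3$, we have $|z_i|\le\rho$ and $a_j\ge1/N-3\varepsilon N\Lambda=0$.

The function $\sum_jc_{ij}\psi_{v_j}$ is $2\Lambda$-Lipschitz and falls from $1$ to $0$ between $s_i$ and $s_{i+1}$. Hence $s_{i+1}-s_i\ge1/(2\Lambda)>\varepsilon$, and so $z_1<\dots<z_N$.

For $|z|\le\rho$, let $B_z$ put mass $(1\pm z/\rho)/2$ at $\gamma(\pm\rho)$. Its score is $s-z$. Define probability laws, both affine in $z$, by

$$Q_{0,z}=\frac{B_z+N^{-1}\sum_jS_{v_j}}{2},\qquad Q_{1,z}=\frac{B_z+\sum_ja_jS_{v_j}}{1+\sum_ja_j}.$$

The score of $Q_{0,z}$ is proportional to $\phi(s)-z$. By Lemma 8, the score of $Q_{1,z}$ at $s_i$ is proportional to $z_i-z$. The symmetry fact gives

$$\beta(Q_{0,z_i})=\gamma(s_i-\varepsilon_i),\qquad\beta(Q_{1,z_i})=\gamma(s_i),\qquad\theta(\mathbf Q_{z_i})=\varepsilon_i\dot\gamma(0).$$

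The divided-difference weights $w_i=\prod_{l\ne i}(z_i-z_l)^{-1}$ alternate in sign. They annihilate every polynomial of degree at most $N-2=J$, including constants.

Let $\Pi_0$ give $\mathbf Q_{z_i}$ probability proportional to $|w_i|$ over odd $i$. Define $\Pi_1$ in the same way over even $i$. The two laws of $z$ then have the same first $J$ moments. Each measure $Q_{0,z}^{\otimes j}\otimes Q_{1,z}^{\otimes(J-j)}$ is a polynomial in $z$ of degree at most $J$. So $\Pi_0$ and $\Pi_1$ are $J$-equivalent, with $\theta_*=\varepsilon\dot\gamma(0)$. □

## D UNBIASED EXPANSION AND MINIMAX BOUNDS

**Lemma 9 (Unbiased expansion).** *Suppose the metric is analytic near $o$. There is $C_2$ such that, for small $\rho$, there are symmetric $T_o\mathcal M$-valued kernels $h_l$ with $\|h_l\|\le(C_2\rho)^l$ and*

$$\theta(\mathbf Q)=\sum_{l\ge1}\mathbb E\,h_l(Z_1,\dots,Z_l)\quad\text{for every pair }\mathbf Q.$$

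*Here the $Z_i=(A_i,Y_i)$ are independent, $A_i$ is Bernoulli$(1/2)$, and $Y_i\mid A_i\sim Q_{A_i}$.*

*Proof.* In normal coordinates, using the coordinate gradient, put

$$f_y(m)=m-\tfrac12\nabla_md^2(m,y),\qquad\Theta(m_0,m_1)=\mathsf P_{m_0\to o}\mathrm{Log}_{m_0}m_1.$$

Both maps extend holomorphically and boundedly to complex balls of a fixed radius $2r$ in each argument. Let $\mathbb B$ be the Banach space of bounded holomorphic vector-valued maps on $\{\|m\|<r\}$. Since $d^2(m,0)=\|m\|^2$ for real $m$, we have $f_0=0$. Hence $\|f_y\|_{\mathbb B}\le C\rho$ for $y\in K$.

If $\|f\|_{\mathbb B}<r/4$, Cauchy's estimate makes $f$ a $1/2$-contraction of $\{\|m\|\le r/2\}$. Its fixed point $\mathrm{Fix}(f)$ is the uniform limit of the iterates from $0$, so it is holomorphic in $f$. For small $\rho$, the mean equation gives $\beta(Q)=\mathrm{Fix}(\int f_y\,dQ)$.

The map $\Psi(f,f')=\Theta(\mathrm{Fix}f,\mathrm{Fix}f')$ is bounded and holomorphic on the ball of radius $r/4$ in $\mathbb B^2$, with the maximum norm. It vanishes at $0$. By Cauchy's estimates and polarization (Mujica, 1986),

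$$\Psi(w)=\sum_{l\ge1}T_l(w,\dots,w),\qquad\|T_l\|\le(4e/r)^l\sup\|\Psi\|,$$

where $T_l$ is symmetric and $l$-linear.

The vector $W_i=2((1-A_i)f_{Y_i},A_if_{Y_i})$ has norm at most $2C\rho$ and mean $(\int f_y\,dQ_0,\int f_y\,dQ_1)$. Take $h_l=\operatorname{Re}T_l(W_1,\dots,W_l)$. Independence and multilinearity prove the identity. □

*Proof of Theorem 5(b).* The first $J$ terms in Lemma 9 have the same average under $J$-equivalent laws. If $C_2\rho\le1/2$, the two tails total at most $4(C_2\rho)^{J+1}\le(2C_2\rho)^{J+1}$. □

*Proof of Theorem 6.* **Step 1: upper bound.** Put $a=C_2\rho$ and $J=\lfloor L\rfloor$. Let $U_l$ be the U-statistic with kernel

$$k^{l-1}\mathbf 1(X_1=\dots=X_l)\,h_l(Z_1,\dots,Z_l),$$

and let $\widehat\theta=\sum_{l=1}^JU_l$, with an empty sum equal to zero. By Lemma 9, its bias has norm at most $2a^{J+1}$.

Two kernel evaluations sharing $j\ge1$ observations have expected inner product at most $k^{j-1}a^{2l}$. The proportion of such pairs is at most $\binom lj(l/n)^j$. With $q=(1+Jk/n)^{1/2}$, we obtain for $l\le J$

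$$\mathbb E\|U_l-\mathbb EU_l\|^2\le\frac{a^{2l}}k\{(1+lk/n)^l-1\}\le\frac{l^2a^{2l}q^{2(l-1)}}n.$$

The square root of this bound is at most $2^{-l}G_l$, where $G_l=(4a)^lq^{l-1}n^{-1/2}$.

Since $J\le L\le\log n$, the definition of $L$ gives $q^{2J}\le n$. The sequence $G_l$ is geometric, so for $1\le l\le J$,

$$G_l\le\max(G_1,G_{J+1})\le4an^{-1/2}+(4a)^{J+1}.$$

The risk is therefore at most $4an^{-1/2}+3(4a)^{J+1}$. Finally, $4a\le\rho^{1/2}$ for small $\rho$, and $J+1\ge(1+L)/2$.

**Step 2: the parametric lower bound.** We use Le Cam's inequality. If two priors give constant targets at distance $b$, and their data laws have total variation distance $v$, the minimax risk is at least $b(1-v)/2$.

Use the pair $(\delta_o,B_z)$ in every stratum, with $z=0$ or $z=\rho/(4\sqrt n)$. The Kullback–Leibler divergence of the second sample law from the first is at most $n(z/\rho)^2=1/16$. Pinsker's inequality gives a risk of at least $c\rho n^{-1/2}$.

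**Step 3: the curvature lower bound.** Put $\lambda=kn^{-1}\log n$. If $\lambda<1$, then $L\ge\frac12\log n$. Hence $\rho^{1+L}\le\rho n^{-1/2}$ for $\rho\le1/e$, and Step 2 suffices.

Otherwise, fix an absolute constant $C_3\ge4$ such that

$$\frac{C_3\lambda}{e\log(e+\lambda)}\ge(e+\lambda)^{1/2}\quad\text{for all }\lambda\ge1,$$

and take $J=\lceil C_3L\rceil$. Draw the $k$ pairs independently from $\Pi_0$, or independently from $\Pi_1$, as given by Theorem 5(a). Every resulting model has a constant effect, equal to $0$ or $\theta_*$ respectively.

Given the covariates and treatments, the two data laws agree unless some stratum contains more than $J$ units. Their total variation distance is thus at most

$$k\binom n{J+1}k^{-J-1}\le n\Big(\frac{en}{kJ}\Big)^J\le n(e+\lambda)^{-C_3L/2}=n^{1-C_3/2}\le\frac13.$$

The risk is at least $\rho^{CJ}/3$, and $J\le C_3(1+L)$. Combining this with Step 2 completes the proof. □
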